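# Minimax Regret of Low-Tubal-Rank Tensor Bandits with Catalogue Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi et al. (2023) bound the regret of generalized low-tubal-rank tensor bandits by a quantity that decreases as the spectrum of the actions becomes flatter. We determine how far this bound can be improved when an action is one of $N$ listed tensors, each occupying at most $s$ transformed slices, multiplied by a tube. Let $D=d_1d_2d_3$ and $k=r(d_1+d_2)d_3$, where $r$ is the tubal rank. For $D^4\le N\le D^{4s}$ and $T\ge D^2\log N$, the minimax regret is
$$\sqrt{T\big(ks+D\sqrt{s\log N}\big)}$$
up to powers of $\log(DT)$. The hard actions have equal nonzero singular values, and the regret increases with their number. For $d\times d\times d$ tensors, $s=d$ and polynomial $N$, the rate is $(d^{7/4}+r^{1/2}d^{3/2})\sqrt T$. We also find the minimax regret of actions that are sums of $m$ outer products when the third dimension is long.

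**Keywords:** Low-rank tensor bandits, Transformed t-SVD, Minimax lower bounds, Moment matching

## 1. Introduction

In a bandit problem, a learner repeatedly chooses an action and observes a noisy reward for that action alone. When an action combines three kinds of object, its features form a $d_1\times d_2\times d_3$ tensor, and the reward has $D=d_1d_2d_3$ unknown coefficients. Yi et al. (2023) assume that these coefficients have tubal rank $r$, which leaves about $k=r(d_1+d_2)d_3$ free parameters. For their algorithm G-LowTESTR, with an orthogonal transform, they state the regret bound
$$\widetilde O\left(\frac{(d_1+d_2)^{3/2}\sqrt{d_3T}}{\sqrt a\,(1-\gamma)\,\omega_{\min}}\right).\tag{1}$$
Here $\omega_{\min}$ is the smallest nonzero singular value of the parameter, and $1-\gamma$ is the ratio of the $\lceil ard_3\rceil$-th singular value of an action to its largest, for some $a\le1$. The bound thus favors actions with many comparable singular values. It comes without a lower bound.

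### 1.1. Applications with catalogue actions

Many decisions combine a discrete choice with a profile along the third mode. In the precision medicine experiment of Yi et al., an arm is the t-product of a cell-line slice and a drug slice, and the third mode indexes doses. Letting the learner also choose a dose profile multiplies this tensor by a tube. In advertising, a listed [user, ad] pair with features $\mathbf a,\mathbf b$ and a keyword vector $\mathbf c$ give the action $\mathbf a\circ\mathbf b\circ\mathbf c$. This is again a tube multiple of a listed tensor. We call such arm sets *catalogues*.

### 1.2. Contributions

We study three questions:

- What is the smallest regret attainable on a catalogue?
- Do flat actions reduce it?
- How much does low tubal rank gain over vectorization?

#### 1.2.1. Modeling paradigm

We describe an arm set by its number $N$ of listed tensors and the number $s$ of transformed slices that each occupies. We assume no exploration distribution and no lower bound on $\omega_{\min}$.

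#### 1.2.2. Algorithmic paradigm

We give an algorithm for any arm set contained in a union of subspaces. It measures the norm of the residual on all subspaces at once. These norms then direct an online regression to the subspaces where it is still inaccurate.

#### 1.2.3. Theoretical implications

Two lower bounds match the algorithm jointly in $d_1,d_2,d_3,r,s,\log N$ and $T$. The term $\sqrt{ksT}$ remains even when the singular subspaces of the parameter are confined to a known block. The term $\sqrt{DT}(s\log N)^{1/4}$ is the cost of not knowing them, and it already appears at tubal rank one.

#### 1.2.4. Practical implications

Write $d_{\min}=\min\{d_1,d_2\}$. Up to logarithms, low tubal rank improves on the best vectorized method by the factor $\min\{(d_{\min}/r)^{1/2},(s/\log N)^{1/4}\}$. Lowering the rank below $d_{\min}\sqrt{\log N/s}$ brings no further worst-case gain.

### 1.3. Organization of the paper

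Section 2 reviews earlier work and Section 3 sets up the model. Section 4 gives the algorithm and the regret bounds. Section 5 describes the hard instances, and Section 6 lists what remains open. All proofs are in Appendix B.

## 2. Related work

For low-rank matrices, Jun et al. (2019) introduced subspace exploration followed by refinement. Lu et al. (2021) proved an upper bound $\widetilde O((d_1+d_2)^{3/2}\sqrt{rT})$ using exponential weights over a net, and a lower bound $\Omega(dr\sqrt T)$ on the Frobenius ball. The tensor analogues of these bounds are $\sqrt{kDT}$ and $k\sqrt T$. The latter does not apply to the catalogues studied here. Jang et al. (2021) discretized the actions instead, which on a catalogue gives $\widetilde O(\sqrt{D(s+\log N)T})$. Huang et al. (2021) obtained sharp dimension dependence on balls, and Jang et al. (2024) gave arm-set-dependent bounds.

For tensors, Shi et al. (2023) treat low Tucker rank, and Li et al. (2025) prove $T^{2/3}$ bounds for several structures. Liu et al. (2026) obtain matching bounds of order $\sqrt{kT}$ under a known transform. In their setting a constant number of arms is drawn afresh from a regular density in every round.

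The closest work in method is Maiti et al. (2026). They identify a good arm in a union of Euclidean balls by first estimating a norm on each ball. We borrow the idea of estimating norms before directions. Our subspaces may overlap and contain arbitrary arms, and we use the norms to audit a structured regression. Foster et al. (2020) use online regression to obtain the analogue of our first term when the subspace is supplied as a context.

The remaining tools are classical: boosting (Freund and Schapire, 1997), elimination with optimal designs (Lattimore et al., 2020), and moment matching (Lepski et al., 1999; Cai and Low, 2011). We also use the square-root dimension dependence of Gaussian detection (Ingster and Suslina, 2003), limited independence from BCH codes (Alon et al., 1986), and direct sums of hard instances (Lattimore and Szepesvári, 2020, Chapter 24). To our knowledge, neither the resulting rates nor their optimality were known.

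## 3. The low-rank tensor bandits model with catalogue actions

Tensor notation is collected in Appendix A. The learner knows an orthogonal transform $L$, a rank bound $r\le d_{\min}$ and a compact arm set $\mathbb X$. In round $t$ it selects $\mathcal X_t\in\mathbb X$ and observes
$$y_t=\mu(\langle\mathcal X_t,\mathcal W^*\rangle)+z_t,$$
where $\mathcal W^*$ has tubal rank at most $r$. Its regret is
$$R_T=\sum_{t=1}^T\Big[\max_{\mathcal X\in\mathbb X}\mu(\langle\mathcal X,\mathcal W^*\rangle)-\mu(\langle\mathcal X_t,\mathcal W^*\rangle)\Big].$$

**Assumption 1 (Boundedness).** $\|\mathcal W^*\|_F\le1$, and $\|\mathcal X\|_F\le1$ for all $\mathcal X\in\mathbb X$.

**Assumption 2 (Rewards).** Given the arm, the reward is drawn independently from a canonical exponential family with fixed dispersion, and $z_t$ is centered and 1-sub-Gaussian. On $[-1,1]$, the known link satisfies $0<c_\mu\le\mu'\le C_\mu$ and $|\mu''|\le C_\mu$.

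These assumptions cover logistic rewards and the *Gaussian model*, in which $\mu(x)=x$ and $z_t\sim N(0,1)$. Let $\Theta_r$ be the set of admissible parameters.

**Definition 1 (Catalogue).** The set $\mathbb X$ is an *$(N,s)$-catalogue* if there are tensors $\mathcal A_1,\dots,\mathcal A_N$, each with at most $s$ nonzero transformed slices, such that every arm is $\mathbf c*_L\mathcal A_i$ for some $i$ and some tube $\mathbf c$.

The allowed tubes are arbitrary and may depend on $i$. Such a set lies in a union of $N$ subspaces of dimension at most $s$.

**Definition 2 ($m$-term action).** An *$m$-term action* is a tensor $\sum_{i=1}^m\mathbf a_i\circ\mathbf b_i\circ\mathbf c_i$ whose feature vectors have norm at most one.

This is the action model of Yi et al., with bounded features. The *minimax regret* of a class of arm sets is $\sup_{\mathbb X}\inf_{\text{policy}}\sup_{\mathcal W^*\in\Theta_r}\mathbb ER_T$ in the Gaussian model.

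## 4. An optimal algorithm for catalogue actions

### 4.1. The algorithm

Let $\mathbb X$ lie in $N\ge2$ known subspaces of dimension at most $p\le D$. We view tensors as vectors in $\mathbb R^D$ and write $\theta$ for $\mathcal W^*$. Replacing $\mathbb X$ by a finite $1/T$-net changes the regret by $O(1)$.

#### 4.1.1. Choose coordinates on each subspace

Let $\mathbb A$ be the set of surviving arms. Partition it into parts $\mathbb A_i$, one for each subspace that is still needed, and work within the span of $\mathbb A$. Fact 1 in Appendix A gives distributions $\pi$ on $\mathbb A$ and $\pi_i$ on $\mathbb A_i$, with second moment matrices $\Sigma$ and $\Sigma_i$, such that
$$xx^\top\preceq2D\,\Sigma\quad(x\in\mathbb A),\qquad xx^\top\preceq p\,\Sigma_i\quad(x\in\mathbb A_i).\tag{2}$$
The support of $\pi$ has at most $S=\widetilde O(D)$ points.

Form $F_i$ by capping the eigenvalues of $p\,\Sigma^{-1/2}\Sigma_i\Sigma^{-1/2}$ at $2D$. Set
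$$G_i=F_i^{1/2}\Sigma^{1/2},\qquad u_i=G_i\theta,\qquad\phi_x=(F_i^{+})^{1/2}\Sigma^{-1/2}x\quad(x\in\mathbb A_i),$$
where $^+$ denotes the pseudoinverse. Then $\langle x,\theta\rangle=\langle\phi_x,u_i\rangle$ (Lemma 2), so it suffices to estimate every $u_i$.

#### 4.1.2. Measure the norms, then boost

The algorithm collects two kinds of data.

A *probe of size $n$* pulls each $x$ in the support of $\pi$ exactly $n_x=\lceil n\pi(x)+n/S\rceil$ times. From the mean rewards $\bar y_x$ it computes
$$Y=\sum_x\pi(x)\,\Sigma^{-1/2}x\;\mu^{-1}(\bar y_x),$$
where $\mu^{-1}$ is extended along its tangents outside $\mu([-1,1])$.

*Learning pulls* feed a single online regression that runs through the whole algorithm. Let $\Theta_0\subset\Theta_r$ be a smallest $1/T$-net. Before the $t$-th learning pull, the prediction $\theta_t$ is the mean of $\vartheta\in\Theta_0$ under weights proportional to
$$\exp\Big(-\tfrac14\sum_{t'<t}\big(y_{t'}-\mu(\langle x_{t'},\vartheta\rangle)\big)^2\Big).$$
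The sum runs over earlier learning pulls only.

For a large constant $C_1$ and an error level $Q$, put
$$\Lambda=\log(NT^2),\quad\Gamma=C_1k\log(DT),\quad J=\lceil512\Lambda\rceil,\quad B=\Big\lceil\frac{16p\Gamma}{QJ}\Big\rceil,$$
$$n_1=C_1\Big(\frac{D(\sqrt{p\Lambda}+\Lambda)}Q+S\sqrt{D/Q}\Big),\qquad n_2=C_1\Big(\frac DQ+S\sqrt{D/Q}\Big).$$

**Algorithm 1 (Elimination).** Start with $\mathbb A=\mathbb X$. For $\varepsilon=\frac12,\frac14,\dots$, until time $T$:

1. Compute the quantities of Section 4.1.1. Set $Q=p$ and $\hat u_i=0$ for all $i$.
2. While $Q>\varepsilon^2/2$, run Algorithm 2 and then halve $Q$.
3. Give $x\in\mathbb A_i$ the score $\langle\phi_x,\hat u_i\rangle$. Remove the arms that score more than $2\varepsilon$ below the best.

**Algorithm 2 (Halving the error).** For each probe $Y$, write $\hat w_i=F_i^{1/2}Y-\hat u_i$.

1. Take two probes of size $n_1$, giving $\hat w_i$ and $\hat w_i'$. Set $v_i=\langle\hat w_i,\hat w_i'\rangle$.
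2. For $j=1,\dots,J$:
   - Let $P_j(i)\propto\exp\big(\frac1{16}\sum_{j'<j}\hat e_{ij'}\big)$.
   - Make $B$ learning pulls from $\sum_iP_j(i)\pi_i$. Let $\bar\theta_j$ be the average of their $B$ predictions.
   - Let $g_{ij}$ be the projection of $G_i\bar\theta_j-\hat u_i$ onto the ball of radius $\sqrt Q$.
   - Take a new probe of size $n_2$, and set $\hat e_{ij}=(v_i-2\langle g_{ij},\hat w_i\rangle+|g_{ij}|^2)/Q$.
3. Add $J^{-1}\sum_jg_{ij}$ to $\hat u_i$.

The number $\hat e_{ij}$ estimates the regression's squared error on subspace $i$. Its expensive part $v_i$ does not depend on the regression, so it is measured only once per call.

### 4.2. Regret analysis

The symbols $\widetilde O$ and $\widetilde\Theta$ hide the constants of Assumption 2 and powers of $\log(DT)$. They hide no dependence on $N$.

**Theorem 1 (Upper bound).** Suppose $\mathbb X$ lies in $N\ge2$ subspaces of dimension at most $p$, and let $\lambda=\log N$. Under Assumptions 1 and 2, Algorithm 1 satisfies
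$$\mathbb ER_T=\widetilde O\Big(\sqrt{T\big(kp+D\sqrt{p\lambda}+D\lambda\big)}+\lambda D^{3/2}\Big).$$

**Theorem 2 (Lower bounds).** There are absolute constants $c,C_0>0$ such that the following holds in the Gaussian model. Let $d_1,d_2\ge64$, $T\ge D^2$ and $C_0\log^3D\le s\le d_3$.

(a) Let $1\le m\le r\max\{d_1,d_2\}/64$. There is a set of $m$-term actions on which every policy has
$$\sup_{\mathcal W^*\in\Theta_r}\mathbb ER_T\ge\frac{c\sqrt{mksT}}{\log D}.$$
For $m=1$ this set is a $(D,s)$-catalogue, and each arm has exactly $s$ nonzero singular values, all equal.

(b) Let $1\le m\le s/(C_0\log D)$ and $s/m\le(d_1d_2)^2/16$. There is a $(D^{4m},s)$-catalogue on which every policy has
$$\sup_{\mathcal W^*\in\Theta_1}\mathbb ER_T\ge c\sqrt{DT}\,(sm)^{1/4}.$$
Each arm has tubal rank one and exactly $m\lfloor s/m\rfloor$ nonzero singular values, all equal.

Together the theorems determine two minimax rates.

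**Corollary 1 (Catalogues).** Let $d_1,d_2\ge64$, $1\le s\le d_3$, $D^4\le N\le D^{4s}$ and $T\ge D^2\log N$. The minimax regret of $(N,s)$-catalogues is
$$\widetilde\Theta\Big(\sqrt{T\big(ks+D\sqrt{s\log N}\big)}\Big).$$

**Corollary 2 ($m$-term actions with long tubes).** Let $d_1,d_2\ge64$, $m\le r\max\{d_1,d_2\}/64$, $d_3\ge(d_1+d_2)(d_{\min}/r)^2$ and $T\ge m(d_1+d_2)D^2$. The minimax regret over all sets of $m$-term actions is
$$\widetilde\Theta\big(d_3\sqrt{mr(d_1+d_2)T}\big).$$

The table compares the bounds for $d\times d\times d$ tensors with $s=d$ and polynomial $N$, omitting logarithms. Its second row uses $\omega_{\min}\le(rd_3)^{-1/2}$.

| Bound | Regret$/\sqrt T$ |
|---|---|
| (1), treating $a,\gamma,\omega_{\min}$ as constants | $d^2$ |
| (1), when all slices of $\mathcal W^*$ have rank $r$ | at least $r^{1/2}d^{5/2}$ |
| Best vectorized method | $d^2$ |
| Minimax regret (Corollary 1) | $d^{7/4}+r^{1/2}d^{3/2}$ |

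The dependence on flatness is opposite to that in (1). For the arms of Theorem 2 with $m=1$, the best parameters in (1) are $\gamma=0$ and $a=s/(rd_3)$. Thus (1) decreases as $a^{-1/2}$. The minimax regret over polynomial catalogues of such arms instead increases as $a^{1/4}$ until $s\asymp(d_{\min}/r)^2$, and as $a^{1/2}$ afterwards.

This does not by itself contradict (1). Our instances have small $\omega_{\min}$ and need not admit the exploration distribution that Yi et al. assume. However, their factor $a(1-\gamma)^2$ comes from their Corollary 1, which claims squared estimation error $O\big((d_1+d_2)^3d_3\log d_3/(an(1-\gamma)^2)\big)$ from $n$ samples. No estimator attains that rate.

**Proposition 1 (Estimation from flat actions).** Consider the Gaussian model with $d_1=d_2=d$. Suppose every transformed slice of every action is an orthogonal matrix divided by $\sqrt{dd_3}$, and let $n\ge2rd^3d_3^2$. For every sampling rule and estimator, some $\mathcal W^*\in\Theta_r$ satisfies
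$$\|\widehat{\mathcal W}-\mathcal W^*\|_F^2\ge\frac{rd^3d_3^2}{12n}$$
with probability at least $1-2e^{-crdd_3}$.

Independent Haar slices give $a=1$, $\gamma=0$, covariance $I/D$ and sub-Gaussian parameter $O(D^{-1/2})$. They therefore meet the assumptions of Yi et al. up to an absolute constant, and the claimed rate is too small by a factor of order $rd_3/\log d_3$.

## 5. Hard instances

We describe two basic problems whose arms have norm $\sqrt s$. Appendix B.2 rescales them and places them in a tensor.

### 5.1. Hypercubes with matching moments

The parameter consists of blocks $\theta_1,\dots,\theta_K\in\mathbb R^s$. An arm selects a block $b$ and signs $\sigma\in\{\pm1\}^s$, and has mean $\langle\sigma,\theta_b\rangle$. The best mean in block $b$ is $\|\theta_b\|_1$.

Let $n=\lceil8T/K\rceil$, and let $h$ be the least positive even integer with $\sum_{l>h}1/l!\le(8s)^{-2}$. Take measures $\nu_0,\nu_1$ with $h$ matching moments from Fact 2. Choose $b^*$ uniformly. Draw the entries of $\sqrt n\,\theta_b$ independently, from $\nu_1$ if $b=b^*$ and from $\nu_0$ otherwise.

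### 5.2. A planted catalogue entry among decoys

Let $q_1,q_2\ge64$ be the largest powers of two not exceeding $d_1,d_2$, and let $q=q_1q_2$. For $\alpha,\beta\in\mathbb F_{q_1}$, define the unit vector
$$\mathbf u_{\alpha\beta}(z)=q_1^{-1/2}(-1)^{\operatorname{Tr}(\alpha z+\beta z^3)},\qquad z\in\mathbb F_{q_1}.$$
Define vectors $\mathbf v$ over $\mathbb F_{q_2}$ in the same way. Label the $q^2$ matrices $\mathbf u\mathbf v^\top$ as $x_\omega$, with $\omega\in\mathbb F_{q^2}$.

Fix distinct points $\omega_1,\dots,\omega_s\in\mathbb F_{q^2}$. Call a polynomial $\alpha+\beta\omega$ over this field a *line*, and $\alpha+\beta\omega+\omega^2$ a *decoy*. There are $K$ bands of $s$ slices each. An arm selects a band $b$, a line $f$ and signs $\sigma$. It equals $\sigma_jx_{f(\omega_j)}$ in slice $j$ of band $b$, and zero in the other bands.

Let $n=\lceil16T/K\rceil$ and $\tau^2=q/(100n\sqrt s)$. Choose a uniform band $b^*$ and a uniform line $f_{b^*}$. For every other band, choose an independent uniform decoy $f_b$. Slice $j$ of band $b$ of the parameter is $\tau\xi_{bj}x_{f_b(\omega_j)}$, where the $\xi_{bj}$ are independent standard Gaussians.

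## 6. Conclusion and future work

We have determined, up to logarithms, the minimax regret of low-tubal-rank bandits on catalogues and on $m$-term actions with long tubes. Three limitations remain. The lower bounds are proved for Gaussian rewards only. Algorithm 1 takes exponential time because it maintains weights on a net. Finally, the bounds need not match when $\log N\gg s\log D$, or when the arms must be single outer products and the tubes are short.

## Appendix A. Notations and preliminaries

We follow Kernfeld et al. (2015). The *transformed slices* of $\mathcal A$ are the frontal slices $\breve{\mathcal A}^{(j)}$ of $\mathcal A\times_3L$. The singular values of $\mathcal A$ are those of all these slices, and its tubal rank is their largest rank. The tensor $\mathbf c*_L\mathcal A$ has transformed slices $(L\mathbf c)_j\breve{\mathcal A}^{(j)}$.

The transform preserves inner products and maps outer products to outer products. We therefore take $L=I$. The Euclidean norm is $|\cdot|$, and the constants $c,C$ may change from line to line.

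**Fact 1** (Kiefer–Wolfowitz theorem and its sparse form; Lattimore et al., 2020, Section 4). A finite set spanning a space of dimension $p$ carries a distribution whose second moment $\Sigma$ satisfies $xx^\top\preceq p\Sigma$ for every $x$ in the set. With $2p$ in place of $p$, the support can have size $O(p\log\log(p+16))$.

**Fact 2** (Cai and Low, 2011, Lemma 1, with Bernstein's bound on approximating $|x|$). For every even $h\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $h$ and $\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge c/h$.

**Fact 3** (Carlitz and Uchiyama, 1957). If $q$ is a power of two and $(\alpha,\beta)\ne(0,0)$, then $\big|\sum_{z\in\mathbb F_q}(-1)^{\operatorname{Tr}(\alpha z+\beta z^3)}\big|\le2\sqrt q$.

## Appendix B. Proofs

### B.1. Proof of Theorem 1

We first bound the total error of the regression, by a standard exponential-weights argument.

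**Lemma 1 (Regression).** Suppose the $t$-th learning pull is drawn from a distribution $\rho_t$ determined by the past. With probability $1-O(1/T)$,
$$\sum_t\mathbb E_{x\sim\rho_t}\langle x,\theta_t-\theta\rangle^2\le\Gamma.$$

*Proof.* Each slice of a tensor in $\Theta_r$ is $UV^\top$, where $U$ and $V$ have $r$ columns and entries in $[-1,1]$. Rounding these $k$ entries gives $\log|\Theta_0|\le Ck\log(DT)$.

Put $g=\mu(\langle x_t,\vartheta\rangle)-\mu(\langle x_t,\theta\rangle)$. The excess squared loss of $\vartheta$ is $\ell_t(\vartheta)=g^2-2gz_t$. Since $g$ is bounded,
$$\mathbb E_{z_t}e^{-\ell_t(\vartheta)/4}\le e^{-g^2/8}\le1-c\langle x_t,\vartheta-\theta\rangle^2.$$
Let $M_t$ be the average over $\Theta_0$ of $\exp(-\frac14\sum_{t'\le t}\ell_{t'}(\vartheta))$, and let $\epsilon_t$ be the $t$-th summand in the lemma. By Jensen's inequality, $M_t\exp(c\sum_{t'\le t}\epsilon_{t'})$ is a nonnegative supermartingale starting at 1. It therefore stays below $T$ with probability at least $1-1/T$.

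For the net point nearest to $\theta$, we have $|g|\le C/T$. Its total excess loss is at most $C\log T$ when $\max_t|z_t|\le3\sqrt{\log T}$, which has probability $1-O(1/T)$. On that event $M_t\ge T^{-C}/|\Theta_0|$. Taking logarithms proves the claim. ∎

**Lemma 2 (Coordinates).** For every $v$, we have $|G_iv|^2\le p\,v^\top\Sigma_iv$. For $x\in\mathbb A_i$, we have $\langle x,\theta\rangle=\langle\phi_x,u_i\rangle$ and $|\phi_x|^2\le2$.

*Proof.* Let $H=p\,\Sigma^{-1/2}\Sigma_i\Sigma^{-1/2}$. The first claim follows from $F_i\preceq H$. By (2), the vector $\tilde x=\Sigma^{-1/2}x$ satisfies $\tilde x\tilde x^\top\preceq H$ and $|\tilde x|^2\le2D$. It thus lies in the range of $F_i$, which gives the identity. Finally,
$$|\phi_x|^2=\tilde x^\top F_i^+\tilde x\le\tilde x^\top H^+\tilde x+|\tilde x|^2/(2D)\le2.\qquad∎$$

**Lemma 3 (Probes).** A probe of size $n$ uses at most $2n+S$ pulls. Conditionally on the past,
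$$F_i^{1/2}Y=u_i+\beta_i+F_i^{1/2}\zeta.$$
Here $\beta_i$ is deterministic with $|\beta_i|\le CS\sqrt D/n$, and $\mathbb Ee^{\langle v,\zeta\rangle}\le e^{C|v|^2/n}$ for all $v$.

*Proof.* The extended function $\mu^{-1}$ is Lipschitz and has a Lipschitz derivative. Hence $\mu^{-1}(\bar y_x)=\langle x,\theta\rangle+b_x+\zeta_x$, where $|b_x|\le C/n_x\le CS/n$. The $\zeta_x$ are independent, centered and sub-Gaussian with variance proxy $C/n_x$.

Let $\beta=\sum_x\pi(x)b_x\Sigma^{-1/2}x$, and define $\zeta$ likewise from the $\zeta_x$. We have $\sum_x\pi(x)\langle v,\Sigma^{-1/2}x\rangle^2=|v|^2$. With Cauchy–Schwarz, this gives $|\beta|\le CS/n$. With $n_x\ge n\pi(x)$, it gives the bound for $\zeta$. Set $\beta_i=F_i^{1/2}\beta$ and use $\|F_i\|\le2D$. ∎

**Lemma 4 (Halving).** Suppose $|u_i-\hat u_i|^2\le Q$ for all $i$ when Algorithm 2 starts. Outside the failure event of Lemma 1 and an event of probability $O(T^{-2})$, it ends with $|u_i-\hat u_i|^2\le Q/2$ for all $i$.

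*Proof.* Let $w_i=u_i-\hat u_i$ at the start. For large $C_1$, every probe has $|\beta_i|\le\sqrt Q/200$.

*Step 1: the norms.* By Lemma 3,
$$v_i=|w_i+\beta_i|^2+\langle w_i+\beta_i,F_i^{1/2}(\zeta+\zeta')\rangle+\zeta^\top F_i\zeta'.$$
The first term is within $Q/99$ of $|w_i|^2$. The second has absolute value at most $C\sqrt{QD\Lambda/n_1}$, with probability at least $1-2e^{-\Lambda}$.

For the third term, bound the moment generating function by replacing first $\zeta$ and then $\zeta'$ with $N(0,\kappa I)$, where $\kappa=C/n_1$. This gives
$$\mathbb Ee^{t\zeta^\top F_i\zeta'}\le\det(I-t^2\kappa^2F_i^2)^{-1/2}\le e^{t^2\kappa^2\|F_i\|_F^2}\qquad\text{if }|t|\kappa\|F_i\|\le\tfrac12.$$
The matrix $F_i$ has rank at most $p$ and norm at most $2D$. So the third term has absolute value at most $CD(\sqrt{p\Lambda}+\Lambda)/n_1$, with probability at least $1-2e^{-\Lambda}$. A union bound gives $\big|v_i-|w_i|^2\big|\le Q/32$ for all $i$. We condition on this event.

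*Step 2: the weighted errors.* Put $e_{ij}=|g_{ij}-w_i|^2/Q\in[0,4]$ and $\bar e_j=\sum_iP_j(i)e_{ij}$. Since $w_i$ lies in the ball, projection does not increase the distance to it. Lemma 2 then gives
$$Qe_{ij}\le p\,(\bar\theta_j-\theta)^\top\Sigma_i(\bar\theta_j-\theta).$$
By convexity and Lemma 1,
$$\sum_j\bar e_j\le\frac{p\Gamma}{QB}\le\frac J{16}.\tag{3}$$

*Step 3: every subspace.* Condition on everything before the probe in round $j$. Then $\hat e_{ij}=e_{ij}+b_{ij}+z_{ij}$, where $|b_{ij}|\le1/16$ and $z_{ij}=-2\langle g_{ij},F_i^{1/2}\zeta\rangle/Q$. By the choice of $n_2$, the variable $z_{ij}$ is 1-sub-Gaussian.

Let $\eta=1/16$ and $Z_j=\sum_i\exp(\eta\sum_{j'\le j}\hat e_{ij'})$. Since $e^y\le1+2y$ on $[0,1]$, the conditional mean of $Z_j/Z_{j-1}$ is at most
$$\exp\big(\eta/16+\eta^2/2+2\eta\bar e_j\big)=\exp\big(\eta(\tfrac3{32}+2\bar e_j)\big).$$
Apply Markov's inequality to the resulting supermartingale, using $Z_0\le N$. With probability at least $1-e^{-\Lambda}$, all $i$ satisfy
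$$\sum_j\hat e_{ij}\le32\Lambda+\tfrac3{32}J+2\sum_j\bar e_j.$$
With probability at least $1-Ne^{-\Lambda}$, all $i$ also satisfy $\sum_jz_{ij}\ge-\sqrt{2J\Lambda}$. Combining these bounds with (3) gives
$$\frac1J\sum_je_{ij}\le\frac1{16}+\sqrt{\frac{2\Lambda}J}+\frac{32\Lambda}J+\frac3{32}+\frac18\le\frac{13}{32}.$$
By convexity, $|J^{-1}\sum_jg_{ij}-w_i|^2\le Q/2$. ∎

**Proof of Theorem 1.** There are at most $T$ calls to Algorithm 2. All the events above therefore hold with probability $1-O(1/T)$, and their complement contributes $O(1)$ to the expected regret.

At the start of a phase, $|u_i|^2\le p$ by Lemma 2. By Lemma 4, the phase ends with $|u_i-\hat u_i|^2\le\varepsilon^2/2$. Every score is then within $\varepsilon$ of $\langle x,\theta\rangle$. Hence an optimal arm always survives, and every arm pulled in phase $\varepsilon$ has regret at most $8C_\mu\varepsilon$.

Let $A=kp+D\sqrt{p\lambda}+D\lambda$. Since $Q\le D$, a call at level $Q$ uses
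$$2(2n_1+S)+J(B+2n_2+S)=\widetilde O\big(A/Q+\lambda D^{3/2}/\sqrt Q\big)$$
pulls at most. Summing over levels, phase $\varepsilon$ uses $\widetilde O(A/\varepsilon^2+\lambda D^{3/2}/\varepsilon)$ pulls. It also uses at most $T$, so its regret is $\widetilde O(\sqrt{AT}+\lambda D^{3/2})$. A completed phase has at least $\varepsilon^{-2}$ pulls, so there are $O(\log T)$ phases. ∎

### B.2. Proof of Theorem 2

Throughout this section, $K,s\le D$ and $T\ge D^2$. Let $T_b$ be the number of pulls in block or band $b$.

**Lemma 5 (Copies).** Consider a Gaussian problem with arms of norm $\sqrt s$. Suppose that, under a prior supported on $\{|\theta|^2\le\beta\}$, every policy has expected regret at least $\rho$. Take $m$ independent copies, with arms $(x_1,\dots,x_m)/\sqrt{ms}$ and parameter $\sqrt{ms}\,(\theta_1,\dots,\theta_m)$. Then the arms have norm one, the parameter has squared norm at most $m^2s\beta$, and every policy has expected regret at least $m\rho$.

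*Proof.* The mean reward is $\sum_i\langle x_i,\theta_i\rangle$, so the regret is the sum of the regrets of the copies. A policy for copy $i$ can simulate the full problem by drawing the other parameters itself and adding their contributions to each reward. Each summand is therefore at least $\rho$ in expectation. The norm bounds are immediate. ∎

**Lemma 6 (Hypercubes).** Let $K\ge64$ and $s\ge C_0\log^3D$. The prior of Section 5.1 has $|\theta|^2\le K^2s/T$, and every policy has expected regret at least $cs\sqrt{KT}/\log D$.

*Proof.* The norm bound follows from $|\theta|^2\le Ks/n$.

Relative to $N(0,1)$, the density of $\nu_i*N(0,1)$ is $\sum_l(\int x^l\,d\nu_i)H_l/l!$. The Hermite polynomials $H_l$ are orthogonal with squared norm $l!$. Therefore
$$\operatorname{TV}\big(\nu_0*N(0,1),\nu_1*N(0,1)\big)\le\Big(\sum_{l>h}\frac1{l!}\Big)^{1/2}\le\frac1{8s}.\tag{4}$$

Let $\mathbb P_b$ be the law given $b^*=b$, and let $\mathbb P_0$ be the law when all blocks use $\nu_0$. Pass from $\mathbb P_0$ to $\mathbb P_b$ by changing the prior of one entry $\theta_{bj}$ at a time.

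Fix all entries other than $\theta_{bj}$. Because the coefficient $\sigma_j$ is always $\pm1$, the first $n$ rewards from block $b$ can be simulated from $n$ independent $N(\theta_{bj},1)$ samples. To do so, multiply the next sample by $\sigma_j$ and add the known terms. This simulation decides whether $T_b>n$. The sample mean is sufficient for $\theta_{bj}$, so (4) bounds the effect of each change. Summing over the $s$ entries gives
$$\mathbb P_b(T_b>n)\le\mathbb P_0(T_b>n)+\tfrac18.$$
At most $T/n\le K/8$ blocks can have $T_b>n$. Averaging over $b$ yields $\mathbb ET_{b^*}\le n+T/4\le T/2$.

Let $\Delta=\int|x|\,d\nu_1-\int|x|\,d\nu_0$. Since $h\le C\log D$, Fact 2 gives $\Delta\ge c/\log D$. Given $b^*$, the mean of $\|\theta_{b^*}\|_1$ exceeds that of every other block by $s\Delta/\sqrt n$. By Hoeffding's lemma, the expected maximum of the $K$ centered norms is at most $\sqrt{s\log K/(2n)}$. Hence
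$$\mathbb ER_T\ge\frac T{\sqrt n}\Big(\frac{s\Delta}2-\sqrt{\frac{s\log K}2}\Big)\ge\frac{Ts\Delta}{4\sqrt n}$$
for large $C_0$. The claim follows from $n\le9T/K$. ∎

The second construction rests on the next lemma. It shows that adaptive queries cannot easily distinguish a parameter with one random direction per slice from an isotropic one.

**Lemma 7 (Comparison with an isotropic parameter).** Let $x_1,\dots,x_s\in\mathbb R^q$ be pairwise independent random vectors with
$$\mathbb Ex_jx_j^\top=I/q,\qquad\mathbb E\langle x_j,v\rangle^4\le9|v|^4/q^2\quad\text{for all }v.\tag{5}$$
A learner who does not know $x$ makes at most $n$ adaptive queries $(a_1,\dots,a_s)$ with every $|a_j|\le1$. Each returns $\sum_j\langle a_j,\theta_j\rangle+N(0,1)$.

Let $\mathbb P_x$ be the law of the transcript, including the learner's randomness, when $\theta_j=\tau\xi_jx_j$ with independent standard Gaussians $\xi_j$. Let $\bar{\mathbb P}$ be its law when $\theta\sim N(0,\tau^2I/q)$. With $\psi=\tau^2n\sqrt s/q$,
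$$\mathbb E_x\operatorname{TV}(\mathbb P_x,\bar{\mathbb P})\le3\psi+45\psi^2.$$

*Proof.* Fix the learner's randomness, and add zero queries until there are exactly $n$. Let $A=A(y)$ be the $n\times sq$ matrix of queries, where $y$ is the vector of answers.

*Step 1: the likelihood ratio.* Integrate the likelihood against a prior $N(0,\Omega)$. The resulting density at $y$ is the $N(0,I+A\Omega A^\top)$ density at $y$. This holds even though $A$ depends on $y$.

Write $I+(\tau^2/q)AA^\top=HH^\top$ with $H$ the lower triangular Cholesky factor. Put $e=H^{-1}y$ and $V=H^{-1}A$. Row $t$ of $V$ is determined before $y_t$ is seen. Under $\bar{\mathbb P}$, the standardized innovation $e_t$ is $N(0,1)$ given the past.

Let $\Delta$ be block diagonal with blocks $\Delta_j=\tau^2(x_jx_j^\top-I/q)$, and let $E=V\Delta V^\top$. Then
$$2\log\frac{d\mathbb P_x}{d\bar{\mathbb P}}=e^\top Ee-e^\top E(I+E)^{-1}Ee-\log\det(I+E).$$
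When $\|E\|\le1/2$, the right side is at least $e^\top Ee-\operatorname{tr}E-2|Ee|^2$. Total variation equals $\bar{\mathbb E}(1-d\mathbb P_x/d\bar{\mathbb P})_+$, and $1-u\le-\log u$. Applying Markov's inequality to the event $\|E\|>1/2$, we obtain
$$\operatorname{TV}(\mathbb P_x,\bar{\mathbb P})\le\bar{\mathbb E}\Big[4\|E\|_F^2+|Ee|^2+\tfrac12\big|e^\top Ee-\operatorname{tr}E\big|\Big].\tag{6}$$

*Step 2: bounds for each slice.* Let $M=V^\top V\preceq A^\top A$ and $g=V^\top e$, with blocks $M_{jj'}$ and $g_j$. The constraint on the queries gives $\operatorname{tr}M_{jj}\le n$.

The vector $g_j=\sum_te_tV_{tj}$ is a martingale sum with $\sum_t|V_{tj}|^2\le n$, so $\bar{\mathbb E}|g_j|^2\le n$. Let $g_{jt}$ be its partial sums and $\rho_t=n-\sum_{t'\le t}|V_{t'j}|^2$. Expanding one Gaussian step shows that $|g_{jt}|^4+6\rho_t|g_{jt}|^2+3\rho_t^2$ is a supermartingale. Hence $\bar{\mathbb E}|g_j|^4\le3n^2$.

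*Step 3: averaging over $x$.* Under $\bar{\mathbb P}$ the transcript is independent of $x$. The blocks $\Delta_j$ are centered and pairwise independent, so $\mathbb E_x[\Delta M\Delta]$ is block diagonal. By (5) and Cauchy–Schwarz, its $j$-th block satisfies
$$\mathbb E_x[\Delta_jM_{jj}\Delta_j]\preceq\tau^4\,\mathbb E_x\big[(x_j^\top M_{jj}x_j)\,x_jx_j^\top\big]\preceq\frac{9\tau^4n}{q^2}I.$$
Both $\|E\|_F^2=\operatorname{tr}(M\Delta M\Delta)$ and $|Ee|^2=g^\top\Delta M\Delta g$ thus have mean at most $9\psi^2$.

Finally, $e^\top Ee-\operatorname{tr}E=\sum_j\langle\Delta_j,g_jg_j^\top-M_{jj}\rangle$. Given the transcript, these terms are centered and uncorrelated, with variances at most $9\tau^4(|g_j|^4+n^2)/q^2$. The sum therefore has second moment at most $36\psi^2$. Substituting into (6) proves the lemma. ∎

**Lemma 8 (Decoys).** Let $\frac12C_0\log D\le s\le q^2$. The arm set of Section 5.2 admits a prior with slices of rank at most one and $|\theta|^2\le K^2q\sqrt s/T$, under which every policy has expected regret at least $c\sqrt{Kqs^{3/2}T}$.

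*Proof.* *Step 1: the matrices.* For uniform $(\alpha,\beta)$, distinct coordinates of $\mathbf u_{\alpha\beta}$ are uncorrelated. A product of four coordinates has nonzero mean exactly when $\sum z_i=\sum z_i^3=0$. If $\sum z_i=0$, then
$$\sum z_i^3=(z_1+z_2)(z_1+z_3)(z_2+z_3).$$
So the mean is nonzero exactly when the indices are paired, and the fourth moments are those of independent signs. Consequently, for every matrix $Y$,
$$\mathbb E(\mathbf u^\top Y\mathbf v)^4\le3q_1^{-2}\,\mathbb E|Y\mathbf v|^4\le9\|Y\|_F^4/q^2.$$
The values of a uniform line, or of a uniform decoy, at distinct points are uniform and pairwise independent. Lemma 7 thus applies to both families with $\psi=1/100$, and its bound is below $0.04$.

*Step 2: the gap.* Let $\mathcal G$ be the event that all of the following hold:

- $\frac34s\le\sum_j|\xi_{bj}|\le s$ for every $b$;
- $\max_{b,j}|\xi_{bj}|\le s/8$;
- $\sum_{b,j}\xi_{bj}^2\le20Ks$.

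Since $\mathbb E|\xi_{bj}|\in(\frac34,1)$, Gaussian concentration and Markov's inequality give $\mathbb P(\mathcal G)\ge0.9$ for large $C_0$. The norm bound holds on $\mathcal G$.

On $\mathcal G$, the best arm with the planted pair $(b^*,f_{b^*})$ has mean at least $\frac34\tau s$. By Fact 3, $|\langle x_\omega,x_{\omega'}\rangle|\le1/4$ for $\omega\ne\omega'$. Distinct polynomials of degree at most two agree at no more than two points. Every arm with another pair therefore has mean at most $\tau(s/4+2s/8)=\tau s/2$.

*Step 3: finding the planted pair.* Fix a band $b$, and stop the interaction if an $(n+1)$-st pull in that band is requested. The other bands contain independent decoys and can be counted as part of the learner's randomness.

Let $\mathbb P_0$ be the law in which every band contains a decoy. Comparing both it and the planted law with the isotropic law of Lemma 7 gives
$$\mathbb P(T_b>n\mid b^*=b)\le\mathbb P_0(T_b>n)+0.08.$$
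At most $K/16$ bands have $T_b>n$, so $\mathbb P(T_{b^*}>n)\le1/16+0.08$.

In a stopped transcript, at most one line is pulled more than $T/2$ times. Under the isotropic law the transcript is independent of $f_b$. A further use of Lemma 7 shows that the planted pair is pulled more than $T/2$ times before stopping with probability at most $q^{-4}+0.04$.

These two probabilities sum to less than $0.2$. With probability at least $0.7$, the event $\mathcal G$ therefore holds and $R_T\ge T\tau s/8$. Condition the prior on $\mathcal G$. Since regret is nonnegative, the expected regret under this prior is at least $0.7\,T\tau s/8$. Substituting $\tau$ and $n\le17T/K$ gives the claim. ∎

**Proof of Theorem 2.** (a) By symmetry, assume $d_1\ge d_2$. Every tensor supported on the first $r$ columns has tubal rank at most $r$. Cut the $rd_1$ tubes in these columns into
$$K_0=rd_1\lfloor d_3/s\rfloor\ge k/(4s)$$
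disjoint blocks of length $s$. Place on them $m$ copies of the problem in Lemma 6, each with $K=\lfloor K_0/m\rfloor\ge64$ blocks.

By Lemma 5, $\|\mathcal W^*\|_F^2\le(mKs)^2/T\le1$, and the regret is at least
$$cms\sqrt{KT}/\log D\ge c'\sqrt{mksT}/\log D.$$
Each copy contributes one outer product to an arm. For $m=1$, the indicators of the blocks form the catalogue.

(b) Let $s'=\lfloor s/m\rfloor$ and $K=\lfloor d_3/s\rfloor$. Since $q\ge d_1d_2/4$, we have $s'\le q^2$. Place $m$ copies of the problem in Lemma 8 on disjoint slices, each with $K$ bands of length $s'$, and pad with zeros.

The parameter has tubal rank at most one and squared norm at most $(mKs')^2q/T\le1$. The catalogue has $(Kq^4)^m\le D^{4m}$ entries. By Lemma 5, the regret is at least
$$cm\sqrt{Kq\,s'^{3/2}T}\ge c'\sqrt{DT}\,(sm)^{1/4}.\qquad∎$$

### B.3. Proofs of the corollaries and Proposition 1

We need one elementary bound for small $s$. Take the $D$ coordinate tensors as arms, and give a uniformly chosen arm the mean $\Delta=\frac12\sqrt{D/T}$. Comparison with the zero parameter by Pinsker's inequality gives
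$$\mathbb E_bT_b\le\mathbb E_0T_b+\tfrac12T\Delta\sqrt{\mathbb E_0T_b}.$$
The average of the right side over $b$ is at most $T/D+T/4$. Hence
$$\sup_{\mathcal W^*\in\Theta_1}\mathbb ER_T\ge\tfrac14\sqrt{DT}.\tag{7}$$

**Proof of Corollary 1.** The upper bound is Theorem 1 with $p=s$, because $\lambda\le4s\log D$ and $\lambda D^{3/2}\le\sqrt{D\lambda T}$.

If $s<C_0\log^3D$, the lower bound follows from (7) and $k\le2D$. Otherwise, Theorem 2(a) with $m=1$ gives the term $ks$. For the other term, let
$$m=\Big\lfloor\min\Big\{\frac{\lambda}{4\log D},\frac s{C_0\log D}\Big\}\Big\rfloor,$$
so that $m\ge\max\{1,c\lambda/\log^2D\}$. If $s/m\le(d_1d_2)^2/16$, apply Theorem 2(b). If not, then $D\sqrt{sm}\le4d_3s\le ks$, and the first term suffices. ∎

**Proof of Corollary 2.** Round each $\mathbf a_i$ and $\mathbf b_i$ to a $1/(mT^2)$-net of the unit ball, and divide the resulting tensor by $1+2T^{-2}$. Each arm moves by at most $4T^{-2}$. The rounded arms lie in $N$ subspaces of dimension at most $md_3$, where $\log N=\widetilde O(m(d_1+d_2))$.

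Run Algorithm 1 on the rounded arms while pulling the original ones. In the exponential family, each pull contributes $O(T^{-4})$ to the relative entropy between the two interactions. By Pinsker's inequality, the expected regret changes by $O(1)$.

Write $d=d_1+d_2$. Since $T\ge mdD^2$, Theorem 1 bounds the regret by
$$\widetilde O\Big(\sqrt{mT\big(kd_3+D\sqrt{dd_3}+Dd\big)}\Big).$$
The hypothesis on $d_3$ gives $Dd\le D\sqrt{dd_3}\le kd_3$, which proves the upper bound.

If $d_3\ge C_0\log^3D$, the lower bound is Theorem 2(a) with $s=d_3$. Otherwise $D\le d_3^3$ forces all dimensions to be bounded by an absolute constant, and (7) suffices. ∎

**Proof of Proposition 1.** Let $k_0=rdd_3$ and $\sigma^2=D/n$. Put independent $N(0,\sigma^2)$ entries in the first $r$ columns of every slice, and zeros elsewhere.

The restriction of every action to these entries has squared norm $r/d$. The design matrix on these entries therefore has trace $nr/d=k_0/\sigma^2$, and at least half of its eigenvalues are at most $2/\sigma^2$. The posterior is Gaussian, with variance at least $\sigma^2/3$ in those directions.

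By Anderson's inequality, the squared error of any estimator stochastically dominates $(\sigma^2/3)\chi^2_{\lceil k_0/2\rceil}$. It is thus at least $\sigma^2k_0/12=rd^3d_3^2/(12n)$, with probability at least $1-e^{-ck_0}$. Also $\|\mathcal W^*\|_F^2\le2\sigma^2k_0\le1$ with probability at least $1-e^{-ck_0}$. Averaging over the prior gives an admissible parameter with the stated property. ∎
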